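# MAXIMUM PRINCIPLES WITHOUT MEASURES AND THE GEOMETRY OF THE STATE SPACE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X$ be a real separable reflexive Banach space and let $A$ generate a $C_0$-semigroup on $X$. We study the fully actuated system

$$\dot x(t)=Ax(t)+u(t)-b(t),\qquad t\in[0,T],\tag{1.1}$$

with a Lipschitz forcing term $b$ and controls $u\in L^\infty(0,T;X)$.

PROBLEM SC. Minimize

$$J=\int_0^T[L(u(t))+V(t,x(t))]\,dt\tag{1.2}$$

among the mild solutions of (1.1) that satisfy

$$x(0)=x_0,\qquad x(T)=x_1,\qquad x(t)\in Q\quad\text{for all }t.\tag{1.3}$$

Here $Q$ is closed and convex, $V$ is Lipschitz and Clarke regular in $x$, and $L$ is a convex function whose derivative is a homeomorphism. Section 2 gives the precise hypotheses.

This is a case of the problem treated by Yong [16]. He writes the state constraint as $d(x(t),Q)=0$ and states, in any Banach space, a maximum principle in which this constraint carries one real multiplier and no measure. That conclusion can always be met by letting the costate and the cost multiplier vanish (Remark 2.1). The improvement one needs is that they do not both vanish. When this can be arranged, we say that the optimal pair has a *scalar multiplier*.

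Problem SC is a favourable case for such an improvement, since the control is unrestricted and acts in every direction. Even here, the geometry of $X$ sets sharp limits. Call $X$ *2-convex* if it has an equivalent norm with modulus of convexity at least $c\varepsilon^2$ for some $c>0$. We prove the following.

- For bounded $A$, some cost $L$ guarantees scalar multipliers for all $Q$ with interior if and only if $X$ is 2-convex. In the other spaces, every $L$ fails for a single generic half-space and a suitable linear $V$.
- Some $L$ guarantees scalar multipliers for all closed convex $Q$ if and only if $A$ is bounded and $X$ is isomorphic to a Hilbert space.
- For $A=0$, constant $b$ and 1-Lipschitz $V$, we compute the worst-case multiplier for each $L$. Its infimum over $L$ is, within a sharp factor 2, the Banach–Mazur distance from $X$ to Hilbert space.
- In $\ell_r$, $2<r<\infty$, with $A=0$ and $L(u)=|u|^r/r$, every finite nonatomic positive measure on an inner time interval is the multiplier of one fixed half-space. Here $V$ is linear with an integrable coefficient.

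For example, let $X=L^r(0,1)$ and let $A$ be bounded. With a suitable cost, measures can be dispensed with for all convex sets when $r=2$. When $1<r<2$, this is possible for sets with interior but not for all convex sets. When $r>2$, it is impossible even for half-spaces. For unbounded $A$ and sets with interior we give examples (Remark 3.4) but no characterization.

The closest earlier work gives sufficient conditions, in finite dimensions, for Lipschitz continuity of optimal controls and multipliers. See Hager [11], Dontchev and Hager [6], Galbraith and Vinter [9], Frankowska [8], and Gorbacheva and Karamzin [10]. The usual assumption is a smooth cost with uniformly positive Hessian in $u$, and such a cost exists only on spaces isomorphic to a Hilbert space. Dolgopolik [5] proves that integral penalties are exact in convex problems whose multipliers are sufficiently regular, and gives an example where they are not exact. We know of no earlier necessary condition on the state space, and of no earlier obstruction that applies to all costs at once.

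Our examples use isotonic regression [1], a category argument, and the passage from a smooth function to a smooth norm as in [7]. The characterization of Hilbert space rests on [15] and on Lindenstrauss's idea of linearizing Lipschitz maps [14]. The positive results are obtained by discretization, as is the regularity theorem of [6].

**2. Assumptions and the main results.** We write $|\cdot|$ for the norms of $X$ and $X^*$ and $\partial$ for Clarke's generalized gradient [3]. Put $g(x)=d(x,Q)$. For $y\notin Q$, every element of $\partial g(y)$ has norm one. The following hypotheses are in force throughout.

(H1) $X\ne\{0\}$ is real, separable and reflexive, and $A$ generates a $C_0$-semigroup on $X$.

(H2) $L:X\to\mathbf R$ is convex and $C^1$, the map $L':X\to X^*$ is a homeomorphism onto $X^*$, and $L'$ and its inverse are bounded on bounded sets.

(H3) $Q$ is closed and convex, $x_0,x_1\in Q$, and $b$ is Lipschitz. The function $V$ is measurable in $t$, and $V(\cdot,0)$ is bounded. In $x$ it is Lipschitz, uniformly in $t$, and regular in Clarke's sense (for instance convex or $C^1$).

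A function $L$ satisfying (H2) is called a *cost*. Every space in (H1) has one: take the square of an equivalent norm that is locally uniformly convex together with its dual [4]. The conjugate $M=L^*$ is $C^1$ with $M'=(L')^{-1}$. Both $L$ and $M$ are strictly convex, superlinear and bounded on bounded sets.

Let $(\bar x,\bar u)$ be optimal. To place it in the setting of [16], restrict the controls to a closed ball $U$ about $0$ of radius greater than $\|\bar u\|_\infty$, and describe the end conditions by the distance to $(x_0,x_1)$. If $A$ is bounded, all assumptions of [16, Theorem 2.4] hold. In particular, the reachable set of the variational system contains a ball. Put

$$H=\langle\psi,u-b(t)\rangle+\psi^0[L(u)+V(t,x)]+\varphi^0g(x).$$

That theorem asserts the existence of $(\psi(\cdot),\psi^0,\varphi^0)\ne0$, with $\psi$ continuous and $\psi^0,\varphi^0\le0$, such that along $(\bar x,\bar u)$

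$$\dot\psi\in-A^*\psi-\partial_xH\ \text{ in the mild sense},\qquad \bar u(t)\text{ maximizes }H\text{ over }U\text{ a.e.}\tag{2.1}$$

The transversality condition is void for fixed end points.

*Remark 2.1.* The triple $(0,0,-1)$ satisfies (2.1) for every admissible pair, because the nonnegative function $g$ attains its minimum along that pair. The same holds for the general problem of [16]. This is a familiar defect of distance functions as constraints; compare [3, Section 5.2].

Since $\bar u(t)$ is interior to $U$, the maximum condition says that $\psi=-\psi^0L'(\bar u)$. So a triple with $(\psi,\psi^0)\ne0$ can be normalized to $\psi^0=-1$, $\varphi^0=-\lambda$. By the sum rule for regular functions, (2.1) then becomes

$$\psi=L'(\bar u)\ \text{a.e.},\qquad \dot\psi+A^*\psi\in\partial_xV(t,\bar x)+\lambda\,\partial g(\bar x).\tag{2.2}$$

We call $\lambda\ge0$ a *scalar multiplier* if (2.2) holds. Any larger number is then one too.

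For bounded $A$, (2.2) forces $L'(\bar u)$ to be Lipschitz after a change on a null set. Our counterexamples to the existence of scalar multipliers violate this consequence. They therefore persist if $g$ is replaced by any other nonnegative Lipschitz function with zero set $Q$.

A *test problem with normal* $e\in X^*\setminus\{0\}$ is a Problem SC with

$$Q=\{x:\langle e,x\rangle\le0\},\qquad x_0,x_1\in\operatorname{int}Q,\qquad V(t,x)=\langle a(t),x\rangle.$$

It has at most one optimal pair. For bounded $A$ it also has a strictly feasible trajectory, namely the segment from $x_0$ to $x_1$.

THEOREM 2.2. *Let $A$ be bounded.*

(a) *If $X$ is 2-convex, there is a cost $L$ such that every optimal pair of every Problem* SC *with $\operatorname{int}Q\ne\emptyset$ has a scalar multiplier.*

(b) *If $X$ is not 2-convex, let $L$ be any cost. For every $e$ in a residual subset of $X^*$, some test problem with normal $e$ has an optimal pair with no scalar multiplier.*

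THEOREM 2.3. *There is a cost $L$ such that every optimal pair of every Problem* SC *has a scalar multiplier if and only if $A$ is bounded and $X$ is isomorphic to a Hilbert space.*

Let $d(X)\in[1,\infty]$ be the infimum of the numbers $D$ such that $\|\cdot\|\le|\cdot|\le D\|\cdot\|$ for some Hilbert norm $\|\cdot\|$. Set

$$\Lambda(L)=\sup_{u\ne v}\frac{|L'(u)-L'(v)|\,|u-v|}{\langle L'(u)-L'(v),u-v\rangle}\in[1,\infty].$$

In Hilbert space, finiteness of $\Lambda(L)$ is the $\delta$-monotonicity of $L'$ studied in [12, 13].

THEOREM 2.4. *Consider the problems with $A=0$, constant $b$, and $V$ 1-Lipschitz in $x$. Every $\lambda>\Lambda(L)$ is a scalar multiplier for all their optimal pairs. Every $\lambda<\Lambda(L)$ fails for some test problem among them. Moreover,*

$$\tfrac12d(X)\le\inf_L\Lambda(L)\le d(X),\tag{2.3}$$

*and $\frac12$ cannot be replaced by a larger constant.*

THEOREM 2.5. *Let $X=\ell_r$ with $2<r<\infty$, $L(u)=|u|^r/r$, $A=0$ and $b=0$. Fix a unit vector $e\in X^*$ with infinitely many nonzero coordinates. For every finite nonatomic measure $\mu\ge0$ on $[1,2]$ there is a test problem on $[0,3]$ with normal $e$, in which $a$ is only required to be integrable, whose optimal control satisfies*

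$$dL'(\bar u)=a\,dt+e\,d\mu.\tag{2.4}$$

*There is also a test problem with normal $e$ and $|a|\le1$, on some interval, for which* (2.4) *holds with a nonzero singular nonatomic $\mu$.*

Integrable Lipschitz constants are allowed in [16, Remark 2.1]. They still give an absolutely continuous costate when $A=0$, so the last assertion shows that this relaxation does not remove the obstruction.

**3. Proof of the main results.** Most of our examples are built with $A=0$, constant $b$ and $V=\langle a(t),x\rangle$. We exhibit an admissible pair such that $\psi=L'(\bar u)$ satisfies

$$\int[\langle\psi,\dot\xi\rangle+\langle a,\xi\rangle]\,dt\ge0\quad\text{whenever }\bar x+\xi\text{ is admissible}.\tag{3.1}$$

By convexity of $L$, such a pair is optimal.

It is also optimal for any bounded $A$, provided we replace

$$b\ \text{ by }\ b+A\bar x(t),\qquad a\ \text{ by }\ a+A^*\psi.\tag{3.2}$$

Indeed, the admissible trajectories are still the Lipschitz arcs satisfying (1.3). The control of $\bar x+\xi$ is now $\bar u+\dot\xi-A\xi$, so the increment of $J$ is again at least the integral in (3.1).

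For $|e|=1$ and $p\in X^*$, the map $s\mapsto\langle e,M'(p+se)\rangle$ is an increasing bijection of $\mathbf R$. Hence, for $c\in\mathbf R$, the equation

$$\langle e,M'(p+\sigma(p)e)\rangle=c$$

defines a continuous function $\sigma=\sigma_{e,c}$ on $X^*$. It has the properties

$$\sigma(p+se)=\sigma(p)-s,\qquad \sigma(p)\le0\iff\langle e,M'(p)\rangle\ge c.\tag{3.3}$$

The first lemma turns growth of $\sigma$ into mass of a multiplier.

LEMMA 3.1. *Let $|e|=1$, $\langle e,b\rangle=c$, $F\in W^{1,1}(0,\tau;X^*)$ and $s=\sigma_{e,c}\circ F$. Assume $s(0)\le s(t)\le s(\tau)$ for all $t$, and put*

$$s_-(t)=\min_{[t,\tau]}s,\qquad s_+(t)=\max_{[0,t]}s.$$

*Extend $F$ continuously to $[-1,\tau+1]$ with $\dot F=-e$ outside $[0,\tau]$. There is a test problem on this interval, with $A=0$, forcing $b$, normal $e$ and integrable coefficient $a=\dot F$, whose optimal pair satisfies* (3.1) *and*

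$$L'(\bar u)=F+me,\qquad s_-\le m\le s_+\ \text{ on }[0,\tau].\tag{3.4}$$

*Here $m$ is nondecreasing, and constant on $[-1,0]$ and on $[\tau,\tau+1]$.*

*Proof.* Minimize

$$\int_0^\tau[M(F+me)-cm]\,dt$$

over bounded nondecreasing functions $m$. The integrand is convex in $m(t)$ and smallest at $s(t)$. Replacing $m$ by $\max(s_-,\min(m,s_+))$ preserves monotonicity and does not increase the integrand. By Helly's selection theorem there is thus a minimizer with $s_-\le m\le s_+$. In particular, $m(0)=s(0)$ and $m(\tau)=s(\tau)$. Extend $m$ by these constants and set

$$\psi=F+me,\qquad\bar u=M'(\psi),\qquad\bar x(t)=\int_0^t(\bar u-b),\qquad y=\langle e,\bar x\rangle.$$

We have $\int_0^\tau\dot y\,v\,dt\ge0$ for each bounded $v$ such that $m+\varepsilon v$ is nondecreasing for small $\varepsilon>0$. The choices $v=\pm1$, $v=-\mathbf 1_{[0,t]}$ and $v=\pm m$ give

$$y(\tau)=0,\qquad y\le0\ \text{ on }[0,\tau],\qquad\int y\,dm=-\int_0^\tau\dot y\,m\,dt=0.$$

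By the definition of $\sigma$, $\dot y>0$ on $(-1,0)$ and $\dot y<0$ on $(\tau,\tau+1)$. Thus $\bar x$ stays in $Q$. Its end points, which we take as $x_0,x_1$, are interior to $Q$. For an admissible $x=\bar x+\xi$, the integral in (3.1) equals

$$\int m\langle e,\dot\xi\rangle\,dt=-\int\langle e,x\rangle\,dm\ge0.\qquad\blacksquare$$

The functions $s_\pm$ are continuous. So if $m$ agrees a.e. with a $\lambda$-Lipschitz function, then

$$s_-(t')-s_+(t)\le\lambda(t'-t),\qquad0\le t<t'\le\tau.\tag{3.5}$$

We shall also use the identity

$$M(p+k+k')-M(p+k)-M(p+k')+M(p)=\int_0^1\langle k,M'(p+\theta k+k')-M'(p+\theta k)\rangle\,d\theta,\tag{3.6}$$

whose left side is symmetric in $k$ and $k'$.

LEMMA 3.2. *Suppose $X$ is not 2-convex. For every $e$ in a residual subset of $X^*\setminus\{0\}$ there are $c$ and $p$ such that $\sigma_{e/|e|,c}$ is not Lipschitz on any neighbourhood of $p$.*

*Proof.* Let $Z_n$ be the closed set of all $(e,p)\in X^*\times X^*$ such that

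$$\langle e,M'(p+t(e+z))-M'(p)\rangle\ge0\quad\text{for }0\le t\le1/n,\ |z|\le1/n.$$

Let $e\ne0$ and $c=\langle e,M'(p)\rangle/|e|$. If $\sigma=\sigma_{e/|e|,c}$ is $K$-Lipschitz near $p$, then

$$\sigma(p+t(e+z))\le t(K|z|-|e|)\le0$$

for small $t\ge0$ and $z$. By (3.3), $(e,p)$ then lies in some $Z_n$. By the Kuratowski–Ulam theorem, it suffices to show that each $Z_n$ has empty interior.

Suppose that $Z_n$ contains a product of closed balls $B(e_0,\rho)\times B(p_0,3\rho)$, where $0<2\rho\le1/n$. Let $|p-p_0|\le2\rho$ and $|z|\le\rho$. Apply (3.6) at the point $p-te_0$, with $k=t(e_0+z)$ and $k'=t(e_0-z)$. The integrand is nonnegative for $0<t\le t_0$, with $t_0$ independent of $p$ and $z$. Hence

$$M(p+tz)+M(p-tz)\le M(p+te_0)+M(p-te_0).\tag{3.7}$$

So the second differences of $M$ in all directions are dominated by those in one direction. We smooth in that direction. Let $\chi$ be a smooth probability density on $\mathbf R$, supported where $|\theta e_0|\le\rho$ and close to $0$, and put

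$$\tilde M(p)=\int\chi(\theta)M(p+\theta e_0)\,d\theta.$$

Then (3.7) holds for $\tilde M$ when $|p-p_0|\le\rho$. The second derivative of $t\mapsto\tilde M(p+te_0)$ is uniformly bounded for these $p$ and $|t|\le t_0$, since both derivatives can be placed on $\chi$. Consequently, the even convex $C^1$ function

$$\Phi(k)=\tilde M(p_0+k)+\tilde M(p_0-k)-2\tilde M(p_0)$$

satisfies $\Phi(0)=0$ and

$$\Phi(k+j)+\Phi(k-j)-2\Phi(k)\le C|j|^2,\qquad|k|\le\rho,\ |j|\le\rho t_0.\tag{3.8}$$

Let $|k|=\rho$ and $u_0=M'(p_0)$. Choose $v$ with $|v|=\delta$ and $\langle k,v\rangle=\delta\rho$. Fenchel's inequality at $u_0\pm v$ and the Fréchet differentiability of $L$ give

$$M(p_0+k)+M(p_0-k)-2M(p_0)\ge2\delta\rho-o(\delta),$$

uniformly in $k$. So the left side has a positive lower bound $3\eta$ on this sphere. Since $M$ is Lipschitz on bounded sets, we may take the support of $\chi$ so small that $\Phi\ge2\eta$ there. The Minkowski functional $\|\cdot\|$ of $\{\Phi\le\eta\}$ is then an equivalent norm on $X^*$.

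Let $\|k\|=1$. Then $|k|\le\rho$, $\Phi(k)=\eta$ and $\Phi'(k)k\ge\eta$. If $j'\in\ker\Phi'(k)$ is small, then $\Phi(k-j')\ge\eta$, and (3.8) gives $\Phi(k+j')\le\eta+C|j'|^2$. By convexity,

$$\|k+j'\|\le1+C|j'|^2/\eta.$$

Any small $j$ can be written as $\alpha k+j'$ with $j'\in\ker\Phi'(k)$ and $|\alpha|+|j'|\le C'|j|$. Therefore

$$\|k\pm j\|=(1\pm\alpha)\Big\|k\pm\frac{j'}{1\pm\alpha}\Big\|\le1\pm\alpha+C''|j|^2,$$

with constants independent of $k$. Adding the two inequalities shows that $\|\cdot\|$ has modulus of smoothness $O(t^2)$. By the duality between the moduli of smoothness and convexity [4, Chapter IV], $X$ is 2-convex. This is a contradiction. ∎

All the positive assertions come from the next proposition.

PROPOSITION 3.3. *Let $A$ be bounded, let $(\bar x,\bar u)$ be optimal, and put $\psi=L'(\bar u)$ and $\beta=b-A\bar x$. Let $B$ be the Lipschitz constant of $\beta$, let $K>0$ be at least $\operatorname{Lip}_xV+\|A^*\psi\|_\infty$, and let $\lambda>K$, $\delta>0$. Suppose that*

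$$\langle e,M'(p+\kappa(\lambda e+z))-M'(p)\rangle\ge\kappa B\qquad(p\in X^*,\ \kappa\ge0,\ |z|\le K)\tag{3.9}$$

*for every $e\in\partial g(y)$ with $y\notin Q$ and $d(y,\bar x([0,T]))\le\delta$. Then $\lambda$ is a scalar multiplier.*

*Proof.* Let $V^0$ denote Clarke's directional derivative in $x$. The function

$$W(t,v)=V^0(t,\bar x(t);v)-\langle A^*\psi(t),v\rangle$$

is sublinear and $K$-Lipschitz in $v$. For an admissible arc $y$, differentiating $J$ along $\bar x+\varepsilon(y-\bar x)$ gives

$$\int_0^T[\langle\psi,\dot y-\dot{\bar x}\rangle+W(t,y-\bar x)]\,dt\ge0.\tag{3.10}$$

Let $x$ be a Lipschitz arc from $x_0$ to $x_1$, not necessarily in $Q$, with $(1+\lambda/K)\|x-\bar x\|_\infty\le\delta$. We claim that

$$\int_0^TL(\bar u)\,dt\le\int_0^T[L(\dot x+\beta)+W(t,x-\bar x)+\lambda g(x)]\,dt.\tag{3.11}$$

Put $h=T/N$ and $t_i=ih$, and let $\beta_i$ be the mean of $\beta$ on $[t_i,t_{i+1}]$. For $(y_0,\dots,y_N)\in X^{N+1}$ write

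$$u_i=(y_{i+1}-y_i)/h+\beta_i,\qquad w_i(y_i)=K|y_i-x(t_i)|+\lambda g(y_i).$$

Minimize $\sum_{i<N}L(u_i)+\sum_iw_i(y_i)$ subject to $w_i(y_i)\le\lambda g(x(t_i))$ for all $i$. The feasible set is weakly compact and contains $(x(t_i))_i$, so a minimizer exists. The constraints give $|y_i-\bar x(t_i)|\le\delta$, and they force $y_i=x(t_i)$ whenever $x(t_i)\in Q$.

Suppose that $\max_ig(y_i)>0$, and let $i$ be the first index attaining the maximum. Then $x(t_i)\notin Q$, so $0<i<N$. Since $\lambda>K$, a point of $Q$ nearest to $x(t_i)$ satisfies the $i$th constraint strictly. The Kuhn–Tucker theorem in the variable $y_i$ yields

$$L'(u_i)-L'(u_{i-1})=\kappa(\lambda e+z),\qquad\kappa\ge h,\quad e\in\partial g(y_i),\quad|z|\le K.$$

By (3.9), $\langle e,u_i-u_{i-1}\rangle\ge hB\ge\langle e,\beta_i-\beta_{i-1}\rangle$. Hence

$$0\le\langle e,y_{i+1}+y_{i-1}-2y_i\rangle\le g(y_{i+1})+g(y_{i-1})-2g(y_i)<0,$$

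which is impossible. So the polygonal arc $y$ with vertices $y_i$ is admissible.

On $(t_i,t_{i+1})$ we have $|u_i-\dot y-\beta|\le Bh$, and $\bar u=\dot{\bar x}+\beta$. Convexity of $L$ and (3.10) therefore give

$$\begin{aligned}\int_0^TL(\bar u)\,dt&\le h\sum L(u_i)+\int_0^TW(t,y-\bar x)\,dt+O(h)\\&\le h\sum L(u_i)+h\sum w_i(y_i)+\int_0^TW(t,x-\bar x)\,dt+O(h).\end{aligned}$$

By comparison with $(x(t_i))_i$ and Jensen's inequality, the first two terms on the last line total at most

$$\int_0^TL(\dot x+\beta)\,dt+\lambda h\sum g(x(t_i)).$$

Letting $N\to\infty$ proves (3.11).

Take $x=\bar x+\varepsilon\xi$ in (3.11), with $\xi$ Lipschitz and zero at both ends. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we obtain

$$-\int_0^T\langle\psi,\dot\xi\rangle\,dt\le\int_0^T[W(t,\xi)+\lambda g'(\bar x;\xi)]\,dt.$$

The right side is a continuous sublinear functional on $L^1(0,T;X)$. Thus $\psi$ has a distributional derivative in $L^\infty(0,T;X^*)$. By density, localization in $t$ and separability of $X$,

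$$\langle\dot\psi(t),v\rangle\le W(t,v)+\lambda g'(\bar x(t);v)\quad\text{for a.e. }t\text{ and all }v\in X.$$

This is (2.2), expressed through support functions. ∎

*Proof of Theorem 2.2.* (a) The space $X^*$ has an equivalent norm $\|\cdot\|$ with modulus of smoothness $O(t^2)$, and the square of such a norm has a Lipschitz derivative [4, Chapters IV and V]. Take $(p_n)$ dense in $X^*$ and $(v_n)$ dense in the unit ball of $X$, and define

$$q(p)=\sum_n2^{-n}\langle p,v_n\rangle^2,\qquad M(p)=\tfrac12q(p)+\sum_n\frac{2^{-n}}{1+|p_n|^2}\|p-p_n\|^2.$$

Then $M$ is strictly convex and grows quadratically, and $M'$ has a Lipschitz constant $C$. So $M':X^*\to X$ is bijective, and its inverse is bounded on bounded sets.

To see that the inverse is continuous, suppose $M'(k_j)\to M'(k)$. Then $(k_j)$ is a bounded minimizing sequence for $M-\langle\cdot,M'(k)\rangle$. Hence $k_j\to k$ weakly and $M(k_j)\to M(k)$. Each summand of $M$ is weakly lower semicontinuous, as is the sum of the others, so $\|k_j-p_n\|\to\|k-p_n\|$ for every $n$. By density, $k_j\to k$. Thus $L=M^*$ is a cost.

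Let $Q$ contain a ball $B(w,2\delta)$, and let $(\bar x,\bar u)$ be optimal. Suppose $y\notin Q$, $|y-\bar x(t)|\le\delta$ and $e\in\partial g(y)$. Then $\langle e,y-w\rangle\ge2\delta$, and so

$$\langle e,\bar x(t)-w\rangle\ge\delta.$$

Unit vectors $e_j$ with $q(e_j)\to0$ converge to zero uniformly on the compact set $\bar x([0,T])-w$. Hence $q\ge q_0>0$ on all the normals $e$ just described. Since $M-q/2$ is convex, the left side of (3.9) is at least $\kappa(\lambda q_0-CK)$. Proposition 3.3 applies for large $\lambda$.

(b) Take $e,c,p$ from Lemma 3.2, normalize $e$, and write $\sigma=\sigma_{e,c}$. Choose decreasing balls $B_n$ centred at $p$, of radius at most $2^{-n}$, on which $\sigma$ oscillates by at most $2^{-n}$. Choose $p_n,p_n'\in B_n$ with

$$\sigma(p_n')-\sigma(p_n)>n|p_n'-p_n|.$$

Build a path $w$ in stages $n=1,2,\dots$, with all moves along segments at unit speed. In stage $n$ the path rests at $p_n$ for a time $2^{1-n}$ and moves to $p_n'$ during an interval $[t_n,t_n']$. It then rests for another $2^{1-n}$ and moves to $p_{n+1}$. The total time $\tau$ is finite, and we set $w(\tau)=p$.

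The function $F(t)=w(t)-te$ is Lipschitz, and

$$s(t)=\sigma(F(t))=\sigma(w(t))+t.$$

The function $s$ increases during each rest. If $t$ belongs to stage $n$ and $[t,t']$ contains a whole rest of stage $n$ or $n+1$, then $t'-t\ge2^{-n}$ and $w(t),w(t')\in B_n$, so $s(t)\le s(t')$. These two facts give

$$s(0)\le s\le s(\tau),\qquad s_+(t_n)=s(t_n),\qquad s_-(t_n')=s(t_n').$$

Apply Lemma 3.1. Since $s(t_n')-s(t_n)>n(t_n'-t_n)$, inequality (3.5) fails for every $\lambda$. So $L'(\bar u)$ is not a.e. equal to a Lipschitz function. The replacement (3.2) carries the example over to the given $A$. ∎

*Proof of Theorem 2.3.* Suppose $A$ is bounded and $\|\cdot\|$ is an equivalent Hilbert norm. Take $L=\frac12\|\cdot\|^2$. Then $M'$ is linear and bounded, and $\langle e,M'e\rangle$ has a positive lower bound on the unit sphere. For large $\lambda$, (3.9) holds for all unit vectors $e$, and Proposition 3.3 applies.

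For the converse, fix any cost $L$. If $A$ is unbounded, choose $p\notin\mathcal D(A^*)$ and take $Q=\{0\}$, $V=0$ and $b=M'(p)$. The only admissible pair is $(0,b)$. A scalar multiplier would make $\psi\equiv p$ a mild solution of the adjoint equation with bounded right side. Then $|p-e^{A^*h}p|=O(h)$, so $|\langle p,Av\rangle|\le C|v|$ on $\mathcal D(A)$. This contradicts the choice of $p$.

Now let $A$ be bounded and let $X$ not be isomorphic to a Hilbert space. By the Lindenstrauss–Tzafriri theorem [15], $X$ has an uncomplemented closed subspace $Y$. For $\eta\in Y^*$, let $u(\eta)$ be the unique minimizer of $L-\eta$ on $Y$. The map $u$ is bounded on bounded sets. If $\eta_j\to\eta$, every weak cluster point of $u(\eta_j)$ minimizes $L-\eta$, so $u$ is continuous from the norm topology to the weak one. The map

$$E:Y^*\to X^*,\qquad E(\eta)=L'(u(\eta)),$$

satisfies $E(\eta)|_Y=\eta$.

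A Lipschitz map from an open subset of a separable Banach space into a reflexive space is Gâteaux differentiable somewhere [2, Chapter 6]. If $E$ were Lipschitz near $0$, such a derivative $S$ would be a bounded operator with $(S\eta)|_Y=\eta$. Then $S^*$ would project $X$ onto $Y$, which is impossible. Hence there are $\eta_n,\eta_n'$ of norm at most $2^{-n}$ with

$$|E(\eta_n')-E(\eta_n)|>n|\eta_n'-\eta_n|.$$

Let $\eta(t)$, $0\le t\le T$, traverse the polygon $\eta_1,\eta_1',\eta_2,\eta_2',\dots$ at unit speed and end at $0$. Applying the Hahn–Banach theorem on each segment gives a Lipschitz $F:[0,T]\to X^*$ with $F(t)|_Y=\eta(t)$. For $A=0$, take

$$Q=Y,\qquad b=0,\qquad a=\dot F,\qquad\bar u=u\circ\eta,\qquad\bar x(t)=\int_0^t\bar u,$$

with the end points of $\bar x$ as data. The function $\psi=E\circ\eta$ agrees with $F$ on $Y$, so (3.1) holds with equality.

If $\psi$ agreed a.e. with a Lipschitz function $\psi_1$, weak continuity would give $\bar u=M'(\psi_1)$ everywhere. Then $\psi=\psi_1$ everywhere, contrary to the choice of $\eta_n,\eta_n'$. An application of (3.2) completes the proof. ∎

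*Proof of Theorem 2.4.* By (3.6), the property

$$\langle k,M'(p+tk')-M'(p)\rangle\ge0\quad\text{for all }p\in X^*,\ t\ge0$$

is equivalent to nonnegativity of all mixed differences of $M$ along positive multiples of $k$ and $k'$. It is therefore symmetric in $k,k'$. Taking $k=e$ and $k'=\lambda e+z$, we see that (3.9) with $K=1$ and $B=0$ is equivalent to

$$|M'(p+te)-M'(p)|\le\lambda\langle e,M'(p+te)-M'(p)\rangle\qquad(p\in X^*,\ t\ge0).$$

This holds for all unit vectors $e$ exactly when $\Lambda(L)\le\lambda$. Proposition 3.3 now gives the first assertion.

Conversely, suppose $\lambda$ is a scalar multiplier for all test problems with $A=0$, constant $b$ and $|a|\le1$. Let $\sigma=\sigma_{e,c}$ and $\sigma(p)<\sigma(p')$. On some subsegment of $[p,p']$, the function $\sigma$ passes from $\sigma(p)$ to $\sigma(p')$ and stays between these values. Let $F$ traverse this subsegment at unit speed, and apply Lemma 3.1.

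Since $\partial g\subset[0,1]e$, (2.2) makes $m$ a.e. equal to a $\lambda$-Lipschitz function. Then (3.5) gives $\sigma(p')-\sigma(p)\le\lambda|p'-p|$. So every $\sigma_{e,c}$ is $\lambda$-Lipschitz. For $c=\langle e,M'(p)\rangle$, $\kappa\ge0$ and $|z|\le1$, it follows that

$$\sigma(p+\kappa(\lambda e+z))=\sigma(p+\kappa z)-\kappa\lambda\le0.$$

By (3.3), this is (3.9) with $K=1$ and $B=0$. Thus $\Lambda(L)\le\lambda$.

If $\|\cdot\|\le|\cdot|\le D\|\cdot\|$ for a Hilbert norm, then $L=\frac12\|\cdot\|^2$ has $|L'(u)|\le\|u\|$, so $\Lambda(L)\le D$. This proves the upper bound in (2.3).

For the lower bound, let $\Lambda=\Lambda(L)<\infty$ and let $Y\subset X$ be finite-dimensional. For $u,y,z\in Y$ and $t>0$,

$$|y|\,\langle L'(u+ty)-L'(u),z\rangle\le\Lambda|z|\,\langle L'(u+ty)-L'(u),y\rangle.$$

This inequality is linear in $L$, so it survives mollification on $Y$. The mollified function is smooth and strictly convex, so its gradient is injective and has open range. By Sard's theorem, its Hessian $\Gamma$ at some point is an inner product on $Y$. Dividing by $t$ and letting $t\downarrow0$ gives

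$$|y|\,\Gamma(y,z)\le\Lambda|z|\,\Gamma(y,y).\tag{3.12}$$

Let $v$ and $w$ minimize and maximize $|\cdot|$ on the unit sphere of $\Gamma$, with signs chosen so that $\gamma=\Gamma(v,w)\ge0$. A norming functional of $w$ attains its maximum over that sphere at $w$, so it equals $|w|\Gamma(w,\cdot)$. Hence $|v+w|\ge(1+\gamma)|w|$. With $y=v+w$ and $z=v$, (3.12) yields

$$(1+\gamma)^2|w|\le2\Lambda(1+\gamma)|v|.$$

Thus $d(Y)\le|w|/|v|\le2\Lambda$. Taking a diagonal limit of the resulting Hilbert norms along an increasing sequence of subspaces with dense union, we obtain $d(X)\le2\Lambda$.

Finally, $d(\ell_\infty^n)=\sqrt n$, while on $\ell_\infty^n$ the cost $\frac12\sum u_i^2$ has

$$\Lambda=\max_{y\ne0}\frac{|y|_1|y|_\infty}{|y|_2^2}=\frac{\sqrt n+1}2,$$

the largest eigenvalue of the quadratic form $y_1\sum_iy_i$. So the constant $\frac12$ is sharp. ∎

*Proof of Theorem 2.5.* Translate $\mu$ to $[0,1]$ and put $m(t)=\mu([0,t])$. Here $M'(p)_j=\theta(p_j)$, where $\theta(s)=|s|^{1/(r-1)}\operatorname{sgn}s$. We construct $\psi=F+me$ with $F\in W^{1,1}(0,1;X^*)$ and

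$$\sum_je_j\theta(\psi_j(t))=0,\qquad0\le t\le1.\tag{3.13}$$

Each new coordinate will cancel the error left by the preceding ones. This requires little variation because $\theta$ has infinite slope at $0$.

Choose distinct indices $i_1,i_2,\dots$ in the support of $e$, omitting at least one index of that support, so that the numbers $\varepsilon_n=e_{i_n}$ are absolutely summable. After changing signs of coordinates, $\varepsilon_n>0$. For the indices $j$ not chosen, put $\psi_j=(1+m)e_j$. They contribute $-R_0$ to (3.13), where

$$R_0=-\gamma(1+m)^{1/(r-1)},\qquad0<\gamma\le1.$$

Suppose $R_{n-1}$ is continuous, of bounded variation and without zeros. For $0<\eta\le\frac14\min|R_{n-1}|$, put

$$v_n=\theta^{-1}\big((R_{n-1}-2\eta)/\varepsilon_n\big).$$

Let $F_n$ be a piecewise linear interpolant of $v_n-\varepsilon_nm$, and set

$$\psi_{i_n}=F_n+\varepsilon_nm,\qquad R_n=R_{n-1}-\varepsilon_n\theta(\psi_{i_n}).$$

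As the mesh tends to zero, $R_n\to2\eta$ uniformly. Choose the mesh so that $\eta\le R_n\le3\eta$. Then

$$|\varepsilon_n\theta(\psi_{i_n})|\ge\tfrac14\min|R_{n-1}|,\qquad\operatorname{Var}\psi_{i_n}\le\operatorname{Var}v_n+2\varepsilon_nm(1).$$

The function $\theta^{-1}$ is locally Lipschitz, and $\theta$ is Lipschitz away from $0$. Hence $\operatorname{Var}R_n\le C_n$, with $C_n$ *independent of $\eta$ and of the mesh*.

Whichever permitted parameter is used at the next step, we shall have

$$\sup|v_{n+1}|\le(3\eta/\varepsilon_{n+1})^{r-1},\qquad\operatorname{Var}v_{n+1}\le(r-1)(3\eta)^{r-2}\varepsilon_{n+1}^{1-r}C_n.$$

Since $r>2$, we can fix $\eta=\eta_n\le2^{-n}$ so small that both right sides are at most $\varepsilon_{n+1}$. This completes the inductive step.

For $n\ge2$ we now have

$$|F_n(0)|+\operatorname{Var}F_n\le(2+m(1))\varepsilon_n.$$

The other coordinates of $F=\psi-me$ are the constants $e_j$, so $F\in W^{1,1}(0,1;X^*)$. Since $R_n\to0$, (3.13) holds; that is, $\sigma_{e,0}\circ F=m$. In Lemma 3.1 we then have $s_-=s_+=m$, and (3.4) gives (2.4).

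For the last assertion, start with a nonzero singular nonatomic $\mu$ and put $\phi(t)=t+\int_0^t|\dot F|$. Apply Lemma 3.1 to the 1-Lipschitz function $F\circ\phi^{-1}$. The resulting measure is the image of $\mu$ under the absolutely continuous homeomorphism $\phi$, so it is nonzero, nonatomic and singular. ∎

*Remark 3.4.* The last example extends to unbounded diagonal generators $(Ax)_j=\alpha_jx_j$, such as $\alpha_j=-j^2$, provided $\sum_j|\alpha_j|^r|e_j|^{r/(r-1)}<\infty$. Indeed, the construction gives

$$0<\psi_{i_{n+1}}\le(3\eta_n/\varepsilon_{n+1})^{r-1}\le\varepsilon_{n+1},$$

so $|\psi_j|\le C|e_j|$ for all $j$. Thus $A\bar u$ and $A^*\psi$ are bounded, and the data (3.2) satisfy (H3). Integrating by parts in each coordinate and summing shows that the increment of $J$ is at least $-\int\langle e,x\rangle\,d\mu\ge0$, so the pair remains optimal. It has no scalar multiplier, since (2.2) would make every $\psi_j$ Lipschitz.
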